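# Unsmoothed Bulk Correlators for Off-Critical Multi-Well Matrix Models at Every β

Claude

*Autonomous unpublished manuscript*

## Abstract

For general Dyson index $\beta$, the known formulas for the density–density correlator of a multi-cut matrix model require smoothing. We remove the smoothing, for every $\beta>0$ and every confining, real analytic, off-critical potential. We find the pointwise asymptotics of the density in the bulk, and of the connected correlator at two bulk points a fixed distance apart. For $\beta<2$ the smoothed correlator is correct point by point. In the symmetric double well this is the formula of Brézin and Deo, with a constant that depends on the parity of $N$. For $\beta\ge2$ the smoothed formula fails pointwise, because of oscillating terms of order $N^{2-4/\beta}$. These terms are computed, including their constant.

## 1. Introduction

When the eigenvalues of a Hermitian matrix model fill one interval, their smoothed correlator depends on the potential only through the end points [2]. Brézin and Deo [1] showed that for two intervals the large $N$ equations fix the correlator up to one constant $C$. For the symmetric double well with support $[-b,-a]\cup[a,b]$ they found $C=\pm ab$ according to the parity of $N$, in disagreement with the loop equation value [3]. They obtained this by squaring the orthogonal polynomial kernel and averaging away its oscillations.

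The smoothed problem has since been settled. Bonnet, David and Eynard [4] traced the parity effect to the discreteness of the number of eigenvalues in each well. At $\beta=2$ rigorous results follow from [5], see [6]. For every $\beta>0$, Shcherbina [7] and Borot and Guionnet [8] proved that a smooth linear statistic is asymptotically a Gaussian plus an independent discrete Gaussian, and [8] expands to all orders. There are further results for critical potentials [9] and for discrete ensembles [10].

For $\beta\neq2$ these theorems concern integrals of the correlator against smooth functions, and do not give its value at two points. Haldane [11] predicted that the density has harmonics at multiples of the inverse level spacing, the $n$-th being of relative size $N^{-2n^2/\beta}$. At $\beta=2$ pointwise asymptotics follow from [5]. The other results of this precision known to us concern exactly solvable models:

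- the classical ensembles at $\beta=1$ and at even $\beta$ [12, 13];
- the pair correlation of the $\mathrm{Sine}_\beta$ process [14];
- the recent correlation expansions for the circular $\beta$-ensemble [15].

Here we prove a pointwise formula in the bulk for all $\beta>0$, any number of cuts, and any confining, real analytic, off-critical potential. The smoothed theorem of [8] is an input. What is new is the control of all shorter scales and the amplitude of the first harmonic.

The main tool is a second order differential equation for ratios of characteristic polynomials. It is of the type found by Belavin, Polyakov and Zamolodchikov [16], and equations of this kind are known for $\beta$-ensembles, for instance at the soft edge [17]. Reading a constant off a connection coefficient of such an equation is an idea of Teschner [18]. Section 4 is a real-variable version of the complex shift of McBryan and Spencer [19], combined with Johansson's use of loop equations [20].

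Section 2 fixes the notation and states the theorem. Section 3 shows that frequencies between the harmonics are absent. Section 4 bounds the harmonics, and Section 5 computes the first one. Section 6 completes the proof, and Section 7 returns to the double well. A rigidity estimate is deferred to Appendix A.

## 2. Notation, Conventions and the Result

Fix $\beta>0$ and consider the law

$$
\frac1Z\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^Ne^{-\beta NV(\lambda_i)/2}\,d\lambda_i \tag{2.1}
$$

on $\mathbb R^N$, with expectation $E$. Let $\mu=\rho\,dx$ be the equilibrium measure and $S=S_0\cup\dots\cup S_g$ its support, a union of disjoint intervals. The *bulk* is the interior of $S$. We assume throughout:

**(H)** $V$ is real analytic and $\liminf_{|x|\to\infty}V(x)/(2\log|x|)>1$. The density $\rho$ is positive in the bulk and vanishes exactly like a square root at the end points. The function $V(x)-2\int\log|x-y|\,d\mu(y)$ attains its minimum only on $S$.

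Let $R_1,R_2$ be the correlation functions, with integrals $N$ and $N(N-1)$. Put $R_2^c(x,y)=R_2(x,y)-R_1(x)R_1(y)$. For $x\ne y$ this is the quantity $N^2\rho_2^c$ of [1], before smoothing.

Write $f[\zeta,\lambda]=(f(\zeta)-f(\lambda))/(\zeta-\lambda)$, and

$$
\xi=\sum_i\delta_{\lambda_i}-N\mu,\qquad G(\zeta)=\int\frac{d\mu(\lambda)}{\zeta-\lambda},\qquad W(\zeta)=\int\frac{d\xi(\lambda)}{\zeta-\lambda}.
$$

Then $G^2-V'G+\mu(V'[\zeta,\cdot])=0$. Just above the bulk, $V'-2G=2\pi i\rho(\zeta)$, where $\rho$ is continued analytically. Integration by parts gives the loop equation

$$
E[\mathcal L_\zeta F]=E[Y_\zeta F],\qquad \mathcal L_\zeta=\frac1N\sum_i\frac1{\zeta-\lambda_i}\,\partial_{\lambda_i}, \tag{2.2}
$$

where

$$
Y_\zeta=-\frac\beta2\Big\{\mathcal KW+\big(1-\tfrac2\beta\big)G'+\frac1N\Big(W^2+\big(1-\tfrac2\beta\big)W'\Big)\Big\}(\zeta), \tag{2.3}
$$

$$
\mathcal KW(\zeta)=(2G-V')(\zeta)W(\zeta)+\oint_S V'[\zeta,\zeta']\,W(\zeta')\frac{d\zeta'}{2\pi i}.
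$$

### The smoothed theory

Let $\sigma$ be the monic polynomial whose simple zeros are the end points of $S$. The limiting field of [8] is

$$
\Xi(f)=\oint_S f\,\mathcal W\,\frac{d\zeta}{2\pi i},\qquad \mathcal W=W_*+\sum_{j=1}^g\nu_j\varpi_j+\mathcal G .
$$

Its ingredients are as follows.

- $W_*=O(\zeta^{-2})$ is holomorphic off $S$, has zero periods around the cuts, and solves $\mathcal KW_*=(2/\beta-1)G'$.
- $\varpi_j$ is a polynomial of degree less than $g$ divided by $\sqrt\sigma$. It is the Stieltjes transform of a signed measure $\pi_j$ with mass $1$ on $S_j$, mass $-1$ on $S_0$ and mass $0$ on the other cuts.
- $\mathcal G(\zeta)=\overline{\mathcal G(\bar\zeta)}$ is a centred Gaussian field with covariance $\frac2\beta\big(B(\zeta,\zeta')-(\zeta-\zeta')^{-2}\big)$. Here $B$ is the fundamental bidifferential of the Riemann surface of $\sqrt\sigma$, with zero periods around the cuts.
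- $\nu$ is independent of $\mathcal G$, with $\nu_j\in\mathbb Z-N\mu(S_j)$. If $\pi_\nu=\sum\nu_j\pi_j$, its weights are proportional to $\exp\big(\frac\beta2\iint\log|x-y|\,d\pi_\nu d\pi_\nu+(\frac\beta2-1)\int\log\rho\,d\pi_\nu\big)$.

We write $\mathbb E$ for expectation over this field. An *analytic test function* is a member of a bounded set of holomorphic functions on a fixed complex neighbourhood of $S$. The leading order of the expansion in [8, Theorems 1.3–1.6] states that, uniformly over such functions,

$$
E\,e^{\xi(f)}=\mathbb E\,e^{\Xi(f)}+O(1/N). \tag{2.4}
$$

By Cauchy's formula, moments agree to the same order. The limiting field solves the linearized loop equation exactly. That is, if $Y^0_\zeta=-\frac\beta2\{\mathcal K\mathcal W+(1-\frac2\beta)G'\}$ and $h$ is holomorphic near $S$, then

$$
\mathbb E\big[Y_\zeta^0\,e^{\Xi(h)}\big]=\mu\Big(\frac{h'}{\zeta-\cdot}\Big)\,\mathbb E\,e^{\Xi(h)}. \tag{2.5}
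$$

### The result

Define a smoothed step and the corresponding height function:

$$
\vartheta_{x,\eta}(\lambda)=\tfrac12+\tfrac1\pi\arctan\frac{x-\lambda}\eta,\qquad H_\eta(x)=\Xi(\vartheta_{x,\eta}).
$$

For $x$ in the bulk, the contributions of $W_*$ and $\varpi_j$ to $H_\eta(x)$ are real analytic down to $\eta=0$. Call their values there $\bar H(x)$ and $u_j(x)$. The Gaussian part has covariance $-(\beta\pi^2)^{-1}\log|x-y+i(\eta+\eta')|$ plus a real analytic function. At $\eta=\eta'=0$ we write this covariance as

$$
Q(x,y)=-\frac1{\beta\pi^2}\log|x-y|+r(x,y).
$$

Set $H'=\lim_{\eta\to0}\partial_xH_\eta$ and $\mathcal V^{\pm1}=\lim_{\eta\to0}(2\eta)^{-2/\beta}e^{\pm2\pi iH_\eta}$, and put $\mathcal V^0=1$. The limits are taken inside expectations at distinct points. With $\Theta_N(u)=\mathbb E\,e^{2\pi i\nu\cdot u}$, a ratio of theta functions, Gaussian integration gives

$$
\mathcal C_N(x,y):=\mathrm{Cov}(H'(x),H'(y))=\partial_x\partial_yQ+\sum_{j,l}\mathrm{Cov}(\nu_j,\nu_l)\,u_j'(x)u_l'(y), \tag{2.6}
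$$

$$
\begin{aligned}
\mathbb E\,\mathcal V^\tau(x)\mathcal V^{\tau'}(y)={}&\Theta_N(\tau u(x)+\tau'u(y))\;e^{2\pi i(\tau\bar H(x)+\tau'\bar H(y))}\\
&\times e^{-2\pi^2(\tau^2r(x,x)+\tau'^2r(y,y)+2\tau\tau'Q(x,y))},
\end{aligned}\tag{2.7}
$$

$$
\mathbb E\,\mathcal V^1(x)H'(y)=e^{2\pi i\bar H(x)-2\pi^2r(x,x)}\Big[\Big(\bar H'(y)+2\pi i\,\partial_yQ+\frac{u'(y)\cdot\nabla}{2\pi i}\Big)\Theta_N\Big](u(x)). \tag{2.8}
$$

The function $\mathcal C_N$ is the known smoothed correlator. Finally put

$$
A_N(x)=-\frac{\Gamma(1+2/\beta)}{(2\pi)^{2/\beta}}\,(N\rho(x))^{1-2/\beta}\,e^{2\pi iN\mu((-\infty,x])},
$$

$$
\mathcal D_N(x)=N\rho(x)+H'(x)+A_N(x)\mathcal V^1(x)+\overline{A_N(x)}\,\mathcal V^{-1}(x).
$$

The mean and covariance of $\mathcal D_N$ are given explicitly by (2.6)–(2.8).

**Theorem 1.** *Let $\beta>0$ and assume (H). There is $c>0$ such that, for all $\epsilon,d>0$,*

$$
R_1(x)=\mathbb E\,\mathcal D_N(x)+O\big(N^{-1+\epsilon}+N^{1-2/\beta-c}\big), \tag{2.9}
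$$

$$
R_2^c(x,y)=\mathrm{Cov}(\mathcal D_N(x),\mathcal D_N(y))+O\big(N^{-1+\epsilon}+N^{1-2/\beta-c}+N^{2-4/\beta-c}\big), \tag{2.10}
$$

*uniformly for $x,y$ in a compact subset of the bulk with $|x-y|\ge d$. In particular:*

*(i) If $\beta<2$, then $R_2^c(x,y)=\mathcal C_N(x,y)+O(N^{1-2/\beta}+N^{-1+\epsilon})$ on the same sets.*

*(ii) If $\beta\ge2$, fix a compact interval in the bulk and a small enough $d>0$. The supremum of $|R_2^c-\mathcal C_N|$ over pairs in that interval with $d\le|x-y|\le2d$ is of exact order $N^{2-4/\beta}$.*

### Conventions for the proof

We write $F\prec b$ if $\|F\|_{L^p}\le C_{p,\epsilon}N^\epsilon b$ for all finite $p$ and all $\epsilon>0$, uniformly in the parameters. A quantity is *negligible* if it is $\prec N^{-D}$ for every $D$.

The probability that some eigenvalue lies outside a given neighbourhood of $S$ is exponentially small [8]. We tacitly multiply test functions and vector fields by a smooth cutoff equal to $1$ near $S$. This alters the identities below by negligible terms carried by that event, and we omit them.

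The following estimate is proved in Appendix A.

**Lemma 2.** *One has $\sup_x|\xi((-\infty,x])|\prec1$. Hence $\xi(f)\prec\|f'\|_{L^1}$.*

From now on $x,y$ are as in Theorem 1, and $\delta>0$ is a small constant. We use the microscopic coordinates

$$
s_i=N(\lambda_i-x),\qquad \kappa=\kappa_x=\pi\rho(x),
$$

and likewise at $y$. The mean level spacing corresponds to the frequency $2\kappa$.

A *window of width $L$ and frequency $\omega$* is a function

$$
\phi(s)=L^{-1}e^{-i\omega s}k(s/L),
$$

where $\hat k$ is supported in $[-2,2]$ and lies in a bounded subset of $C^\infty$. Replacing $k(s)$ by $k'(s)$ or by $sk(s)$ gives another window. If $\omega>2/L$, closing the contour downwards gives

$$
\int_{\operatorname{Im}w=1}\phi(w)\,dw=0,\qquad \int_{\operatorname{Im}w=1}\frac{\phi(w)}{w-s_i}\,dw=-2\pi i\,\phi(s_i). \tag{2.11}
$$

## 3. The Forbidden Frequencies

Let $\Sigma(z)=\sum_i(z-s_i)^{-1}$ and $\zeta=x+z/N$. For $q=1$ or $q=-\beta/2$ define

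$$
\Psi(z,w)=e^{-qV'(x)(z-w)/2}\prod_i\Big(\frac{z-s_i}{w-s_i}\Big)^q,\qquad 
\mathcal B=\frac\beta2\big(q^{-2}\partial_z^2+\kappa^2\big)-\frac{\partial_z+\partial_w}{z-w}.
$$

We take $\operatorname{Im}w\ge1$. If $q=-\beta/2$ we also take $\operatorname{Im}z\ge1$, while for $q=1$ the function $\Psi$ is entire in $z$. Note that

$$
\Sigma(z)\Psi=\big(q^{-1}\partial_z+V'(x)/2\big)\Psi. \tag{3.1}
$$

In both applications below, $|\Psi|\le1$.

**Lemma 3.** *For $|z|\le\delta N$ and a smooth observable $O$,*

$$
E[O\,\mathcal B\Psi]=E\Big[\Psi\Big(\frac\beta2\,\mathcal E\,O-\frac1N\mathcal L_\zeta O\Big)\Big], \tag{3.2}
$$

*where*

$$
\mathcal E=(V'(\zeta)-V'(x))\Sigma(z)-\mu\big(V'[\zeta,\cdot]-V'[x,\cdot]\big)-N^{-1}\xi(V'[\zeta,\cdot]).
$$

*Proof.* Let $\Pi$ be the product in $\Psi$. In microscopic variables,

$$
-\frac{Y_\zeta}N=\frac\beta2\Big\{\Sigma^2+\big(1-\tfrac2\beta\big)\Sigma'-V'(\zeta)\Sigma+\frac1N\sum_iV'[\zeta,\lambda_i]\Big\},
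$$

$$
\frac1N\mathcal L_\zeta\Pi=q\,\Sigma'\,\Pi-\frac{(\partial_z+\partial_w)\Pi}{z-w},
$$

with $\Sigma$ evaluated at $z$. Both values of $q$ satisfy $\beta/2-1+q=\beta/(2q)$. Therefore

$$
\Big(\frac\beta2\Sigma^2+\big(\tfrac\beta2-1+q\big)\Sigma'\Big)\Pi=\frac\beta{2q^2}\,\partial_z^2\Pi .
$$

Apply (2.2) to $F=O\Pi$ and freeze the coefficients at $x$. The identity $\mu(V'[x,\cdot])=V'(x)^2/4+\kappa^2$ completes the square and gives (3.2). ∎

Let $\mathcal A$ be the class of polynomials, of bounded degree and with bounded coefficients, in variables of two kinds:

- $\xi(f)$, with $f$ an analytic test function;
- $N^{-1}\sum_if(\lambda_i)$, where $f$ vanishes within $2\delta$ of $x$ and $|f^{(j)}|\le C_jN^{3j/2}$ for all $j\ge0$.

Every $O\in\mathcal A$ satisfies $O\prec1$. For a variable of the first kind,

$$
\mathcal L_\zeta\xi(f)=f'(\zeta)\Sigma(z)-N^{-1}\sum_if'[\zeta,\lambda_i].
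$$

On a variable of the second kind, $N^{-1}\mathcal L_\zeta$ produces $N^{-1/2}$ times a variable of the same kind. Hence

$$
N^{-1}\mathcal L_\zeta O=N^{-1/2}\big(O_1(\zeta)\Sigma(z)+O_2(\zeta)\big), \tag{3.3}
$$

where $O_1,O_2$ are holomorphic near $\zeta=x$ and have Taylor coefficients in $\mathcal A$.

**Proposition 4.** *Let $c>0$, $N^c\le L\le N^{1-c}$ and $\Delta=L/N+1/L$. Let $\phi$ be a window of width $L$ whose frequency satisfies*

$$
2/L<|\omega|\le C,\qquad \big||\omega|-2n\kappa\big|\ge N^c\Delta\quad(n=1,2,\dots).
$$

*Then $E[O\sum_i\phi(s_i)]$ is negligible for every $O\in\mathcal A$.*

*Proof.* By conjugation we may assume $\omega>0$. Take $q=-\beta/2$ and put

$$
v(t)=\int_{\operatorname{Im}w=1}\phi(w)\,E[O\,\Psi(w+it,w)]\,dw,\qquad 0\le t\le2L .
$$

Here $|\Psi|\le1$. The functions $\partial_t\Psi$, $\partial_t^2\Psi$ and $\mathcal B\Psi$ are bounded by $CN^2|\Psi|$. By (2.11),

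$$
v(0)=0,\qquad v'(0)=2\pi q\,E\Big[O\sum_i\phi(s_i)\Big].
$$

The region $|w|>LN^{c/2}$ contributes negligibly to every integral below. In the remaining region, Lemma 2 shows that, outside an event of negligible probability, at least $L/C$ of the $s_i$ lie within $L/4$ of $w$. For $t\ge L$ each of them contributes a factor at most $2^{-\beta/2}$ to $|\Psi|$. Thus $v$ and $v'$ are negligible on $[L,2L]$.

Integrate (3.2) against $\phi$. On the left, $\partial_z=-i\partial_t$, and $\partial_z+\partial_w$ is the derivative along the contour, which we move onto $\phi$. On the right use (3.1) and (3.3), and expand to high order in

$$
\zeta-x=\frac LN\Big(\frac wL+\frac{it}L\Big).
$$

Since $\Delta\ge N^{-1/2}$, we obtain for any $D$

$$
\mathcal H_\omega v:=\Big(-\frac2\beta\partial_t^2+\frac\beta2\kappa^2-\frac\omega t\Big)v
=\Delta\sum_a\Big(p_av_a+\tilde p_av_a'+\frac{c_a}t\,v_a\Big)+O(N^{-D}). \tag{3.4}
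$$

The sum is finite, the $c_a$ are bounded constants, and $p_a,\tilde p_a$ are bounded functions of $t$. Each $v_a$ is defined like $v$, with the same $L$ and $\omega$ but with another window and another element of $\mathcal A$.

The operator $\mathcal H_0:H^1_0(0,\infty)\to H^{-1}$ is an isomorphism. The operator $\mathcal H_0^{-1}t^{-1}$ is compact on $H_0^1$, and self-adjoint for the scalar product defined by $\mathcal H_0$. The solution of $\mathcal H_\omega v=0$ that vanishes at $0$ is

$$
t\,e^{-\beta\kappa t/2}\,{}_1F_1\big(1-\tfrac\omega{2\kappa};2;\beta\kappa t\big).
$$

As for the hydrogen atom, it decays exactly when $\omega/2\kappa$ is a positive integer. So the eigenvalues of the compact operator are $1/(2n\kappa)$, and $\|\mathcal H_\omega^{-1}\|\le C/(N^c\Delta)$.

Multiply $v$ and the $v_a$ by a cutoff that falls from $1$ to $0$ on $[L,2L]$. This changes (3.4) negligibly. Using Hardy's inequality for $v_a/t$, we get

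$$
\|v\|_{H^1}\le CN^{-c}\max_a\|v_a\|_{H^1}+O(N^{2-D}).
$$

The same inequality applies to each $v_a$. At every stage the norms are bounded a priori by one fixed power of $N$, so iteration shows that $\|v\|_{H^1}$ is negligible. Since $v''\prec N^2$, the derivative $v'(0)$ is negligible too. ∎

## 4. The Damping of Oscillations

Let $N^{c-1}\le\eta\le N^{-c}$ for some $c>0$, and define

$$
\psi_{x,\eta}(\lambda)=\operatorname{Re}\int_\eta^\delta\frac{2\,dt}{i\pi\beta\,\rho(x+it)\,(x+it-\lambda)} .
$$

Since $\rho(x+it)=\rho(x)+O(t)$, on bounded sets we have

$$
\psi_{x,\eta}(\lambda)=\frac2{\beta\kappa_x}\log(|\lambda-x|+\eta)+O(1),\qquad |\psi_{x,\eta}^{(j)}|\le C_j\eta^{-j}\quad(j\ge1). \tag{4.1}
$$

For bounded real $\tau,\tau'$ put

$$
\psi=\tau\psi_{x,\eta}+\tau'\psi_{y,\eta},\qquad \mathcal L=\frac1N\sum_i\psi(\lambda_i)\partial_{\lambda_i}.
$$

Superposing (2.2) gives $E[\mathcal LF]=E[YF]$ with $Y$ real. We need the structure of $Y$.

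Say that $h$ has *scale $\eta$* if $\|h^{(j)}\|_{L^1}\prec\eta^{1-j}$ for all $j\ge1$. For $j\ge1$,

$$
\mathcal L^j\xi(h)=N^{1-j}\mu((\psi\partial)^jh)+N^{-j}\xi((\psi\partial)^jh).
$$

So for $h$ of scale $\eta$, Lemma 2 gives $\xi(h)\prec1$, $\mu(\psi h')\prec1$ and

$$
\mathcal L^j\big(\mathcal L\xi(h)-\mu(\psi h')\big)\prec(N\eta)^{-\max(1,j)},\qquad j\ge0. \tag{4.2}
$$

Now $\partial_t\,\xi(\vartheta_{x,t})=-\pi^{-1}\operatorname{Re}W(x+it)$. Formula (2.3) therefore yields

$$
Y=\xi(h_Y)+c_Y+Y^{(2)},
$$

where $c_Y$ is a bounded constant and $h_Y-2\pi(\tau\vartheta_{x,\eta}+\tau'\vartheta_{y,\eta})$ is an analytic test function.

The term $Y^{(2)}$ comes from the $1/N$ part of (2.3). It is an integral, against $dt/(Nt^2)$ on $[\eta,\delta]$, of quadratic polynomials in $tW$, $t^2W'$ and their conjugates, taken at $x+it$ and $y+it$. These are statistics of scale $\eta$. Hence $Y^{(2)}\prec(N\eta)^{-1}$, and (4.2) gives

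$$
\mathcal L^j(\mathcal LY-v)\prec(N\eta)^{-(j+1)/2},\qquad j\ge0, \tag{4.3}
$$

where $v:=\mu(\psi h_Y')$. Since $-\vartheta'_{x,\eta}$ is the Poisson kernel, (4.1) gives

$$
v=\frac4\beta(\tau^2+\tau'^2)\log\frac1\eta+O(1). \tag{4.4}
$$

**Lemma 5.** *Let $c'>0$ with $N^{c'}\le(N\eta)^{1/2}$. Suppose that $(\mathcal L-i\alpha)^jF\prec N^{-c'j}$ for all $j\ge0$, where $\alpha$ is deterministic and $\operatorname{Re}\alpha\ge-C$. Then, up to a negligible term,*

$$
EF=e^{-\alpha+v/2}\big(E[Fe^{-iY}]+\varrho\big),\qquad \varrho\prec N^{-c'}.
$$

*Proof.* For $0\le u\le1$ put $\Phi_F(u)=e^{-\alpha u+vu^2/2}E[Fe^{-iuY}]$. Integration by parts gives $\Phi_F'=\Phi_{F_1}+u\Phi_{F_2}$, where

$$
F_1=-i(\mathcal L-i\alpha)F,\qquad F_2=-(\mathcal LY-v)F .
$$

By (4.3), both $N^{c'}F_1$ and $N^{c'}F_2$ satisfy the hypothesis on $F$. Integrate from $u=1$ and iterate $n$ times. The boundary terms other than $\Phi_F(1)$ are $\prec N^{-c'}|e^{-\alpha+v/2}|$. The remainder is $\prec e^{v/2}N^{-c'n}$, and $e^{v/2}\le N^C$. Since $n$ is arbitrary, the lemma follows. ∎

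From now on $\ell=N^\gamma$, where $\gamma>0$ is small. Exponents $C$ in factors $\ell^C$ do not depend on $\gamma$. The first application of Lemma 5 is an asymptotic formula.

**Corollary 6.** *Let $\eta=\ell/N$, let $\tau,\tau'\in\{0,\pm1\}$, and let $f$ be an analytic test function. Put*

$$
h=f+2\pi i(\tau\vartheta_{x,\eta}+\tau'\vartheta_{y,\eta}),\qquad \chi=\eta^{2(\tau^2+\tau'^2)/\beta}.
$$

*Then*

$$
E\,e^{\xi(h)}-\mathbb E\,e^{\Xi(h)}\prec\ell^{-1/2}\chi. \tag{4.5}
$$

*If $M$ is a product of at most two statistics of scale $\eta$, then*

$$
E[M\,e^{\xi(h)}]\prec\chi. \tag{4.6}
$$

*Proof.* By (2.4) and (4.2), Lemma 5 applies to $F=e^{\xi(h)}$, with $N^{c'}=\ell^{1/2}$ and $\alpha=-i\mu(\psi h')$. The function $h-ih_Y$ is an analytic test function. Hence $\alpha=v+O(1)$, and $|e^{-\alpha+v/2}|$ is of order $\chi$.

By (2.4) again, $E[Fe^{-iY}]$ differs from $\mathbb E\,e^{\Xi(h-ih_Y)-ic_Y}$ by a term $\prec1/\ell$. For the limiting field, (2.5) makes the computation of Lemma 5 exact:

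$$
\mathbb E\,e^{\Xi(h)}=e^{-\alpha+v/2}\,\mathbb E\,e^{\Xi(h-ih_Y)-ic_Y}.
$$

This proves (4.5). For (4.6), note that by (4.2) the lemma applies to $N^{-2c'}MF$ for every small $c'>0$. ∎

The second application is an upper bound, for which we take $\eta=\ell^4/N$. Say that $F$ has *type $(\omega,\omega')$ and size $b$* if, for all $|\tau|,|\tau'|\le3/2$,

$$
\big(\mathcal L+i\omega\psi(x)+i\omega'\psi(y)\big)^jF\prec b\,\ell^{-j},\qquad j\ge0 .
$$

In a product, types add and sizes multiply.

**Corollary 7.** *For such an $F$, put $n=\min(|\omega|/2\kappa_x,\,3/2)$ and $n'=\min(|\omega'|/2\kappa_y,\,3/2)$. Then*

$$
EF=O\big(b\,\ell^C\,N^{-2(n^2+n'^2)/\beta}\big).
$$

*Proof.* Take $\tau=n\operatorname{sgn}\omega$ and $\tau'=n'\operatorname{sgn}\omega'$. By (4.1) and (4.4), $\alpha=-\omega\psi(x)-\omega'\psi(y)$ satisfies

$$
\alpha=\frac4\beta\Big(\frac{n|\omega|}{2\kappa_x}+\frac{n'|\omega'|}{2\kappa_y}\Big)\log\frac1\eta+O(|\omega|+|\omega'|)\ge v-C .
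$$

Lemma 5 gives $EF\prec b\,e^{-v/2}$. ∎

To list the variables we need, let $J=J_x$ be $\Psi$ at $q=1$, $z=s-it$, $w=s+it$:

$$
J(s,t)=e^{iV'(x)t}\prod_i\Big(1-\frac{2it}{s+it-s_i}\Big).
$$

For $t\ge0$ and $\operatorname{Im}s\ge0$, every factor has modulus at most $1$.

**Lemma 8.** *Let $\phi$ be a window of width $\ell$ and frequency $\omega$.*

*(a) If $h$ has scale $\ell^4/N$, then $\xi(h)$ has type $(0,0)$ and size $\ell$.*

*(b) If $|\omega|\le2\ell$, then $\sum_i\phi(s_i)$ has type $(\omega,0)$ and size $1$.*

*(c) Let $|\omega|\le C$ and $0\le t\le\ell$, and let $J'$ be a derivative of $J$ of order $0$, $1$ or $2$. Then $\int_{\operatorname{Im}s=1}\phi\,J'\,ds$ has type $(\omega,0)$ and size $\ell^2$.*

*The corresponding statements hold at $y$. Complex conjugation reverses the type.*

*Proof.* Part (a) follows from (4.2).

In (b), the operator $\mathcal L+i\omega\psi(x)$ acts on the amplitude $k(s/\ell)$ as $\psi\,\partial_s-i\omega(\psi-\psi(x))$. We have $|\psi|\le C\log N$, and $|\partial_s^j\psi|\le C_j\ell^{-4j}$ for $j\ge1$. Each application therefore gains a factor $\ell^{-1}\log N$ in the Schwartz class of the variable $s/\ell$. Lemma 2 then bounds the sum over $i$.

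For (c) put $\mathcal M=\mathcal L+\psi(x)\partial_s$. Integration by parts gives

$$
(\mathcal L+i\omega\psi(x))\int\phi J'=\int\phi\,\mathcal MJ'+\frac{\psi(x)}\ell\int\tilde\phi J',
$$

with another window $\tilde\phi$. With $w=s+it$ we have $\mathcal M(w-s_i)=\psi(x)-\psi(\lambda_i)$ and $|w-s_i|\ge1$. Hence

$$
|\mathcal M(w-s_i)|\le C\ell^{-3}(1+|s|/\ell)\,|w-s_i|,\qquad \mathcal M^j(w-s_i)\prec\ell^{4(1-j)}\quad(j\ge2).
$$

It follows that, for $p\ge1$,

$$
\mathcal M^j(w-s_i)^{-p}\prec\ell^{-2j}(1+|s|/\ell)^j\,|w-s_i|^{-1}.
$$

Apply the Leibniz rule to the product $J$. The undifferentiated factors have modulus at most $1$, we have $t\le\ell$, and $\sum_i|w-s_i|^{-1}\prec1$ by Lemma 2. Thus $\mathcal M^jJ'\prec\ell^{2-j}(1+|s|/\ell)^j$, which proves (c). ∎

## 5. The First Harmonic

Fix a smooth, real, even function $\theta$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a multiplier $m$ write $\check m(s)=\frac1{2\pi}\int m(\omega)e^{-i\omega s}d\omega$. The first harmonic of the density at $x$ is

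$$
D_x^+=N\sum_i\check m_+(s_i),\qquad m_+(\omega)=\theta(\ell(\omega-2\kappa)).
$$

The equation with $q=1$ connects it to $J(s,\ell)$, which Corollary 6 can evaluate. Indeed $J(s,0)=1$ and $\partial_tJ(s,0)=iV'(x)-2i\Sigma(s)$, so (2.11) gives

$$
D_x^+=-\frac N{4\pi}\int_{\operatorname{Im}s=1}\check m_+(s)\,\partial_tJ(s,0)\,ds. \tag{5.1}
$$

We pair $D_x^+$ with observables $O$ of two classes, indexed by $n'$.

- Class $n'=0$: either $O=1$, or $O=\xi(f)$ with $f$ supported near $y$ and $|f^{(j)}|\le C_j\ell^{j+1}$.
- Class $n'=1$: an integral as in Lemma 8(c) at $y$, with frequency $2\kappa_y$ and at most one derivative, or the conjugate of such an integral.

By (5.1), the second class contains $D_y^+/N$ and its conjugate.

**Proposition 9.** *There is a window $\phi^*$ of width $\ell$ and frequency $2\kappa$, with $\int e^{2i\kappa s}\phi^*(s)\,ds=1+O(1/\ell)$, for which the variable*

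$$
T_x=-N\rho(x)\,\Gamma(1+2/\beta)\,(4\kappa\ell)^{-2/\beta}\int\phi^*(s)J(s,\ell)\,ds
$$

*satisfies, for every $O$ in either class,*

$$
E[O\,D_x^+]=E[O\,T_x]+O\big(\ell^CN^{-2(1+n')/\beta}\big). \tag{5.2}
$$

*Proof.* Put $U(s,t)=E[O\,J(s,t)]$ for $\operatorname{Im}s=1$ and $0\le t\le\ell$. In these variables $\partial_z=\frac12(\partial_s+i\partial_t)$ and $\partial_z+\partial_w=\partial_s$. On the Fourier mode $e^{i\omega s}$, the operator $-\frac8\beta\mathcal B$ becomes

$$
\mathcal P_\omega=(\partial_t+\omega)^2-4\kappa^2-\frac{4\omega}{\beta t}.
$$

We first show that, for any window $\phi$ of width $\ell$ and frequency $2\kappa$,

$$
\int\phi\,\mathcal BU\,ds=O\big(\ell^CN^{-1-2(1+n')/\beta}\big), \tag{5.3}
$$

uniformly in $t$. The function $\mathcal BU$ is polynomially bounded, so we may restrict to $|s|\le\ell^2$ and use (3.2).

Expand the coefficients to high order in $z/N$. Each term of $\mathcal E$ then carries either a positive power of $z/N$ or a factor $N^{-1}\xi(f)$ with $f$ analytic. By (3.1), a factor $\Sigma(z)$ only differentiates $J$ once.

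Next consider $N^{-1}\mathcal L_\zeta O$. If $O=\xi(f)$, it equals $N^{-2}\sum_if'(\lambda_i)/(\zeta-\lambda_i)$. For the class $n'=1$, let $\Pi=\prod_i(\zeta_1-\lambda_i)/(\zeta_2-\lambda_i)$ with $\zeta_1,\zeta_2$ near $y$. Partial fractions give

$$
\mathcal L_\zeta\Pi=\Big(\frac{\Sigma(z)-N^{-1}\partial_{\zeta_1}}{\zeta-\zeta_1}-\frac{\Sigma(z)+N^{-1}\partial_{\zeta_2}}{\zeta-\zeta_2}\Big)\Pi .
$$

In both cases the denominators are bounded away from zero, and we expand them in the same way.

Up to any power of $1/N$, the left side of (5.3) is thus a finite sum of expectations of products of the variables in Lemma 8. Each term has type $(2\kappa_x,\pm2n'\kappa_y)$ and size $\ell^C/N$. Corollary 7 proves (5.3).

Now we solve the equation in $t$. The solution of $\mathcal P_\omega p=0$ with $p(0)=0$ and $p'(0)=1$ is

$$
p_\omega(t)=t\,e^{(2\kappa-\omega)t}\,{}_1F_1\big(1-\tfrac\omega{\beta\kappa};2;-4\kappa t\big).
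$$

For complex $\omega$ with $|\omega-2\kappa|\le4/\ell$, Kummer's asymptotic formula gives

$$
p_\omega(\ell)=e^{(2\kappa-\omega)\ell}\,\frac{(4\kappa\ell)^{\omega/\beta\kappa}}{4\kappa\,\Gamma(1+\omega/\beta\kappa)}\,\big(1+O(1/\ell)\big). \tag{5.4}
$$

Let $g_\omega(t)$ be the value at $\ell$ of the solution with Cauchy data $(0,1)$ at $t$. It is holomorphic in $\omega$. It is also $O(\ell^C)$ on the same disc, uniformly for $0<t\le\ell$. To see this, multiply the solution by $e^{\omega t}$, which gives the equation $u''=(4\kappa^2+4\omega/\beta t)u$. On $(0,1]$, Gronwall's inequality applies because $|u(t)|\le t\sup_{t'\le t}|u'(t')|$. On $[1,\ell]$ it bounds the growth by $e^{2\kappa(\ell-t)}\ell^C$.

Let $\hat U$ be the distribution in $\omega$ that represents $U$ as a superposition of the modes $e^{i\omega s}$. Since $U(\cdot,0)$ is constant, $\hat U(\cdot,0)$ vanishes near $2\kappa$. There, variation of constants gives

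$$
\hat U(\omega,\ell)=p_\omega(\ell)\,\partial_t\hat U(\omega,0)+\int_0^\ell g_\omega(t)\,\mathcal P_\omega\hat U(\omega,t)\,dt .
$$

Pair this identity with $m_+(\omega)/p_\omega(\ell)$. By Cauchy's estimates, $m_+g_\omega(t)/p_\omega(\ell)$ is $\ell^C$ times the multiplier of a window. So (5.3) bounds the last term.

The function $m_+(\omega)\,p_{2\kappa}(\ell)/p_\omega(\ell)$ is also the multiplier of a window, and it equals $1$ at $\omega=2\kappa$. By (5.4),

$$
\frac1{4\pi p_{2\kappa}(\ell)}=\rho(x)\,\Gamma(1+2/\beta)\,(4\kappa\ell)^{-2/\beta}\,\big(1+O(1/\ell)\big).
$$

Together with (5.1), this gives (5.2). ∎The integral in $T_x$ can be moved to the real axis. There, with $\eta=\ell/N$ and $x'=x+s/N$,

$$
J(s,\ell)=e^{iV'(x)\ell}\exp\Big(2\pi i\sum_i\vartheta_{x',\eta}(\lambda_i)\Big).
$$

Since $\operatorname{Re}G=V'/2$ on $S$, for $|s|\le\ell^2$ we have

$$
2\pi N\mu(\vartheta_{x',\eta})=2\pi N\mu((-\infty,x])+2\kappa s-V'(x)\ell+O(\ell^4/N).
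$$

Hence, up to a negligible term,

$$
T_x=A_N(x)\int(2\eta)^{-2/\beta}\,e^{2\pi i\xi(\vartheta_{x',\eta})}\,d\mathfrak m(x'). \tag{5.5}
$$

Here $\mathfrak m$ is a deterministic complex measure on $|x'-x|\le\ell^2/N$, with bounded total variation and mass $1+O(1/\ell)$.

## 6. The Pointwise Correlator

We now prove Theorem 1. Choose $\gamma$ small enough that all the factors $\ell^C$ below are at most $N^{1/2}$ and at most $N^{1/\beta}$. Then choose $\epsilon$ much smaller than $\gamma$.

**Fourier inversion.** Take smooth cutoffs $\chi_x,\chi_y$, equal to $1$ near $x$ and $y$ respectively, with small disjoint supports. Put

$$
e_x(\omega)=\sum_i\chi_x(\lambda_i)e^{-i\omega s_i},\qquad D_x[m]=\frac N{2\pi}\int m(\omega)\,e_x(\omega)\,d\omega .
$$

We claim that for every $j$, and $|\omega|+|\omega'|\ge1$,

$$
E[e_x(\omega)e_y(\omega')]\prec N^2(|\omega|+|\omega'|)^{-j}. \tag{6.1}
$$

Suppose $|\omega|\ge|\omega'|$. Take a fixed smooth $\psi$ equal to $1$ on $\operatorname{supp}\chi_x$ and to $0$ on $\operatorname{supp}\chi_y$. For the corresponding $\mathcal L$ we have $E[\mathcal LF]=E[YF]$, with

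$$
Y=-\frac\beta{2N}\sum_{i,l}\psi[\lambda_i,\lambda_l]-\frac{1-\beta/2}N\sum_i\psi'(\lambda_i)+\frac\beta2\sum_i(\psi V')(\lambda_i).
$$

The part of order $N$ cancels by the equilibrium equation, so $Y\prec1$ by Lemma 2. Also $\mathcal L^jY=O(1)$ for $j\ge1$.

We have $\mathcal Le_y=0$. Moreover $\mathcal Le_x+i\omega e_x$ is $N^{-1}$ times $e_x$ with $\chi_x'$ in place of $\chi_x$. Each integration by parts therefore gains a factor $1/|\omega|$, which proves (6.1).

The same argument applies to $E\,e_x(\omega)$. Since $R_1$ and $R_2$ are continuous, Fourier inversion gives, up to negligible errors,

$$
R_1(x)=E\,D_x[m],\qquad R_2(x,y)=E\big[D_x[m]\,D_y[m]\big],\qquad m(\omega)=\theta(\omega/\ell).
$$

At each of the two points we split

$$
m=m_0+m_++m_-+m_{\rm high}+m_{\rm gap}.
$$

Here $m_0(\omega)=\theta(N^{1-\epsilon}\omega)$ and $m_-(\omega)=m_+(-\omega)$. The multiplier $m_{\rm high}$ is $m$ times a fixed smooth function that vanishes for $|\omega|\le3\kappa$ and equals $1$ for $|\omega|\ge7\kappa/2$. The rest is $m_{\rm gap}$.

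For all these multipliers, the cutoff $\chi_x$ can be inserted or removed at negligible cost. The positive moments of $\check\theta$ vanish, so up to a negligible term

$$
D_x^0:=D_x[m_0]-N\rho(x)=\xi(f_x),\qquad f_x(\lambda)=N^\epsilon\check\theta\big(N^\epsilon(\lambda-x)\big).
$$

It remains to compute the mean of $D_x[m]-N\rho(x)$, and the mean of its product with $D_y[m]-N\rho(y)$.

**The gap.** Cut $m_{\rm gap}$ into polynomially many windows. Use width $4N^{1-\epsilon}$ for $|\omega|\le\kappa$ and width $N^{1/2}$ elsewhere. All of them satisfy the hypotheses of Proposition 4, for some $c>0$. Any piece of $D_y[m]$, divided by a power of $N$, belongs to $\mathcal A$. So every term containing $m_{\rm gap}$ is negligible.

**The high frequencies.** Cut $m_{\rm high}$ into $O(\ell^2)$ windows of width $\ell$, and apply Lemma 8 and Corollary 7 with $n=3/2$. The terms containing $m_{\rm high}$ contribute $O(\ell^CN^{1-9/(2\beta)})$ to the first mean. To the second they contribute

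$$
O\big(\ell^CN^{1-9/(2\beta)}(1+N^{1-2/\beta})\big).
$$

Both bounds lie within the errors of Theorem 1.

**First harmonics.** Proposition 9 replaces $D_x^+$ by $T_x$, and by conjugation it does the same for $D_x[m_-]$. In a product of two first harmonics we apply it at $x$ and then at $y$. This is allowed because $T_x/N$ is a bounded multiple of an observable of class $n'=1$ for the point $y$.

Next use (5.5) and (4.5). In the limiting field, replacing $x'$ by $x$ and letting $\eta\to0$ changes the normalized expectations by $O(\ell^2/N)$. We obtain

$$
E\,D_x^+=A_N(x)\big(\mathbb E\,\mathcal V^1(x)+O(\ell^{-1/3})\big),
$$

$$
E[D_x^+D_y^+]=A_N(x)A_N(y)\big(\mathbb E\,\mathcal V^1(x)\mathcal V^1(y)+O(\ell^{-1/3})\big),
$$

and the same formulas with either factor conjugated.

**Terms containing $D^0$.** By Cauchy's formula, up to a negligible error,

$$
D_y^0=\int f_y(\zeta)W(\zeta)\frac{d\zeta}{2\pi i}.
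$$

The integral runs over the two oppositely oriented segments $\operatorname{Im}\zeta=\pm N^{-\epsilon}$, $|\operatorname{Re}\zeta-y|\le\delta$. On them $\int|f_y|\,|d\zeta|\le C$, and $|V'-2G|$ is bounded below. Write (2.2) as

$$
\begin{aligned}
(V'-2G)(\zeta)\,E[W(\zeta)F]={}&E\Big[\Big(\xi(V'[\zeta,\cdot])+\big(1-\tfrac2\beta\big)G'(\zeta)\Big)F\Big]+\frac2\beta E[\mathcal L_\zeta F]\\
&+\frac1NE\Big[\Big(W^2+\big(1-\tfrac2\beta\big)W'\Big)(\zeta)\,F\Big].
\end{aligned}\tag{6.2}
$$

Recall that $\mathcal L_\zeta\xi(h)=\mu(h'/(\zeta-\cdot))+N^{-1}\xi(h'/(\zeta-\cdot))$. By (2.5), the limiting field obeys (6.2) with both $1/N$ terms omitted. The same holds with $x$ in place of $y$. We compare the two identities for four choices of $F$.

First take $F=1$, and then $F=\xi(f)$ with $f$ analytic. The right sides agree by (2.4), and Lemma 2 bounds the omitted terms by $O(N^{-1+C\epsilon})$.

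Next take $F=W(\zeta')$, with $\zeta'$ on the segments at $x$. The first term on the right of (6.2) is covered by the two cases just treated, applied at $x$. The error is again $O(N^{-1+C\epsilon})$.

Finally take $F=e^{2\pi i\xi(\vartheta_{x',\eta})}$ with $\eta=\ell/N$, which is what Proposition 9 and (5.5) require. The leading terms are compared by (4.5) and its derivative in $f$, obtained from Cauchy's formula. The functions

$$
\frac{N^{-\epsilon}\eta\,\vartheta'_{x',\eta}}{\zeta-\cdot},\qquad \frac{N^{-\epsilon}}{\zeta-\cdot},\qquad \frac{N^{-2\epsilon}}{(\zeta-\cdot)^2}
$$

have scale $\eta$, so (4.6) bounds the omitted terms. The total error is $O(N^{C\epsilon}\ell^{-1/2}\eta^{2/\beta})$.

In the limiting field, each of these expectations continues analytically across the bulk from either side, with uniform bounds after normalization. Integration against $f_y$ therefore returns its jump at $y$, which inserts $H'(y)$. Thus

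$$
E\,D_y^0=\mathbb E\,H'(y)+O(N^{-1+C\epsilon}),\qquad E[D_x^0D_y^0]=\mathbb E\,H'(x)H'(y)+O(N^{-1+C\epsilon}),
$$

$$
E[D_x^+D_y^0]=A_N(x)\big(\mathbb E\,\mathcal V^1(x)H'(y)+O(\ell^{-1/3})\big).
$$

Adding all the terms proves (2.9). Subtracting the product of the means gives (2.10), after renaming $\epsilon$.

**The two consequences.** Statement (i) follows because $|A_N|$ is of order $N^{1-2/\beta}$.

For (ii), formula (2.7) gives $\mathbb E\,\mathcal V^1(x)\mathcal V^{-1}(y)=|x-y|^{-4/\beta}(1+O(|x-y|))$, uniformly in $N$. The expectation of $\mathcal V^1(x)\mathcal V^1(y)$ and the one-point expectations are $O(1)$, and (2.8) is $O(|x-y|^{-1})$. So for $\beta\ge2$ and $d\le y-x\le2d$,

$$
R_2^c-\mathcal C_N=\frac{2|A_N(x)A_N(y)|}{|x-y|^{4/\beta}}\Big(\cos\big(2\pi N\mu([x,y])\big)+O\big(d^{\min(1,4/\beta)}\big)+o(1)\Big). \tag{6.3}
$$

For large $N$ the cosine takes the value $1$ in this range. This completes the proof of Theorem 1. ∎

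At $\beta=2$ the prefactor in (6.3) is $1/(2\pi^2(x-y)^2)$, as the sine kernel requires.

## 7. The Double Well, Odd and Even N

Let $V$ be even and satisfy (H), with $S=[-b,-a]\cup[a,b]$. Then $\sigma(x)=(x^2-a^2)(x^2-b^2)$. Let $K$ be the complete elliptic integral of the first kind with modulus $a/b$. Let $K',E'$ be the complete integrals of the first and second kinds with the complementary modulus.

Here

$$
\varpi=\frac{\pi b}{K'\sqrt\sigma},\qquad u(x)=-\frac b{K'}\int_{|x|}^b\frac{dt}{\sqrt{|\sigma(t)|}} .
$$

The linear term in the weights of $\nu$ vanishes by symmetry. So $\nu$ ranges over $\mathbb Z+N/2$, with weights proportional to $\exp(-\pi\beta K\nu^2/K')$.

As in [1, 4], the covariance of $\mathcal W$ has the form

$$
\frac1{\beta(\zeta-\zeta')^2}\left(\frac{(\zeta\zeta'-a^2)(\zeta\zeta'-b^2)+C_N(\zeta-\zeta')^2}{\sqrt{\sigma(\zeta)}\sqrt{\sigma(\zeta')}}-1\right).
$$

For the Gaussian part, the vanishing of the periods gives the constant $-b^2E'/K'$. Adding the contribution of $\nu\varpi$ gives

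$$
C_N=b^2\Big(\frac{\beta\pi^2}{K'^2}\operatorname{Var}\nu-\frac{E'}{K'}\Big). \tag{7.1}
$$

This depends on $N$ only through its parity. At $\beta=2$ its two values are the constants $\pm ab$ of [1].

Taking the jumps across the cuts, Theorem 1(i) gives, for $0<\beta<2$ and distinct bulk points,

$$
R_2^c(x,y)=\frac{\operatorname{sgn}(xy)}{\beta\pi^2}\,\frac{(xy-a^2)(xy-b^2)+C_N(x-y)^2}{(x-y)^2\sqrt{|\sigma(x)\sigma(y)|}}+O\big(N^{1-2/\beta}+N^{-1+\epsilon}\big). \tag{7.2}
$$

This is the formula of Brézin and Deo, with no averaging in $x$, $y$ or $N$. For $\beta\ge2$ one must add the oscillating terms of (2.10).

The oscillations carry a parity effect of their own, for every $\beta$. By (2.7), the first harmonic in (2.9) has the envelope

$$
2|A_N(x)|\,e^{-2\pi^2r(x,x)}\,|\Theta_N(u(x))| .
$$

For even $N$, Poisson summation shows that $\Theta_N$ is positive on the real line, so the envelope has no zero in the bulk. For odd $N$, $\nu$ is a symmetric half-integer variable, and $\Theta_N(-1/2)=\mathbb E\cos\pi\nu=0$. The substitution $t\mapsto ab/t$ shows that $u(\pm\sqrt{ab})=-1/2$. Thus for odd $N$ the envelope has nodes at $x=\pm\sqrt{ab}$, whatever the value of $\beta$.

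## 8. Conclusion

Under (H), the bulk correlator at two separated points is the smoothed one plus explicit first harmonics, up to the errors in (2.10). The harmonics are smaller than the smoothed part for $\beta<2$, comparable to it at $\beta=2$, and larger for $\beta>2$. The Hermitian model of [1] therefore lies exactly at the threshold where smoothing becomes necessary.

We have only bounded the higher harmonics, and have not computed them. We have not treated critical potentials, the edges, or points whose separation tends to zero with $N$.

## Appendix A

We prove Lemma 2. Rigidity in the multi-cut bulk is due to Li [21]. Since we need a bound on the whole line, we give a short proof. It adapts the Lagrange polynomial argument used for Fekete points and, for planar $\beta$-ensembles, by Ameur [22].

Let $U(z)=\int\log|z-y|\,d\mu(y)$, which is Lipschitz on $\mathbb C$. Put

$$
p(z)=\prod_j(z-\lambda_j),\qquad p_i(z)=\frac{p(z)}{z-\lambda_i},\qquad h=\log|p|-NU,\qquad h_i=\log|p_i|-NU .
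$$

Given the other eigenvalues, $\lambda_i$ has density proportional to $e^{\beta\Phi_i}$, where $\Phi_i\le h_i$ with equality on $S$. For a bounded interval $I$ containing a neighbourhood of $S$, it follows that

$$
E\Big[1_{\lambda_i\in I}\,e^{-\beta h_i(\lambda_i)}\int_Se^{\beta h_i}\Big]\le|I| .
$$

Let $\Lambda=\log^2N$. Outside an event of negligible probability, all the $\lambda_i$ lie in $I$ and

$$
\int_Se^{\beta h_i}\le e^{\Lambda+\beta h_i(\lambda_i)}\qquad\text{for every } i. \tag{A.1}
$$

The function $h_i$ is subharmonic off $S$ and tends to $-\infty$ at infinity. It therefore attains its maximum over $\mathbb C$ at some $z_0\in S$. Within distance $1/N$ of $z_0$ we have $|p_i|\le C|p_i(z_0)|$. By Cauchy's estimate, $h_i\ge h_i(z_0)-C$ within distance $c/N$ of $z_0$. Together with (A.1), this gives

$$
\max h_i\le h_i(\lambda_i)+C\Lambda .
$$

Cauchy's estimate at $\lambda_i$ now gives $h_i\ge h_i(\lambda_i)-C$ on a disc of radius $e^{-C'\Lambda}$ around $\lambda_i$. On the boundary of each such disc, therefore, $h\ge\max_Sh-C\Lambda$.

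On the Riemann sphere, $h$ is superharmonic away from the $\lambda_i$ and subharmonic away from $S$. Hence, outside the discs,

$$
\max_Sh-C\Lambda\le h\le\max_Sh .
$$

Since $h(\infty)=0$, we conclude that $|h|\le C\Lambda$ there. The gradient estimate for harmonic functions then gives

$$
|W(z)|\le\frac{C\Lambda}{\operatorname{Im}z}\qquad\text{for }\operatorname{Im}z\ge1/N. \tag{A.2}
$$

The imaginary part of (A.2) at height $1/N$ shows that any interval of length $1/N$ contains at most $C\Lambda$ eigenvalues. The real part, with $|W(x+it)|\le CN/t^2$ for $t\ge N$, gives

$$
\xi(\vartheta_{x,1/N})=\frac1\pi\int_{1/N}^\infty\operatorname{Re}W(x+it)\,dt=O(\Lambda\log N).
$$

Finally, $|\vartheta_{x,1/N}-1_{(-\infty,x]}|\le C/(1+N|\lambda-x|)$. So $\xi((-\infty,x])=O(\Lambda\log N)$, uniformly in $x$. On the exceptional event we use the trivial bound $N$. ∎
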